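# Projective Directions of High-Dimensional Multi-Index Models, Without Uniqueness or Elliptical Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate the joint projective directions of a multi-index model with a fixed link, without assuming that they are unique. For a twice continuously differentiable link and elliptical covariates, under growth and moment conditions, they lie exactly in the index space once the dimension $d$ is large and the Mahalanobis radius is concentrated. Symmetry can be dropped if the link and the low-dimensional marginals are smooth, the tails are exponential, and normalized quadratic forms have bounded variance. The angle with the index space is then $O(d^{-1/2})$ on average over index spaces, and this rate is attained.

**Keywords:** central mean subspace, dimension reduction, joint projective directions, linearity condition, multi-index model, projection pursuit

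## 1. Introduction

Let $Y$ be a real response with finite variance and let $X\in\mathbb R^d$ be a vector of covariates. The multi-index model of order $k$ is

$$E(Y|X)=g(B^TX), \tag{1}$$

where $g$ is the link and $B$ is a $d\times k$ matrix. Its column space $\mathcal M(B)$ is the index space. Under mild conditions this is the central mean subspace of Cook and Li (2002).

Building on projection pursuit regression (Friedman and Stuetzle, 1981), Akritas (2016a) proposed to select the indices one at a time. Each *joint projective direction* is chosen to give the best nonparametric fit when added to its predecessors. The resulting projection pursuit multi-index (PPMI) model of order $k$ reparametrizes (1) provided the selected directions lie in $\mathcal M(B)$. Theorem 1 of that paper asserts that they do if $X$ is elliptically symmetric and all the directions are unique.

Both assumptions are restrictive. For elliptical covariates and $k\le d-2$, a minimizer outside $\mathcal M(B)$ can be rotated into a continuum of minimizers. Assuming uniqueness thus comes close to assuming the conclusion; see Remark 2.1. As far as we know, earlier results that dispense with uniqueness require normal covariates. In that case the independence argument of Akritas (2016a) applies, and the least squares criterion has an explicit Hermite expansion (Donoho and Johnstone, 1989; Bietti et al., 2023). Bruna et al. (2023) treat non-normal covariates, but for a single index with a known link.

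The usual justification for ellipticity is that, in high dimensions, most projections are nearly normal (Sudakov, 1978; Diaconis and Freedman, 1984) and give nearly linear regressions (Hall and Li, 1993; Leeb, 2013; Steinberger and Leeb, 2018). These results do not locate the projective directions, which depend on the whole joint law of $B^TX$ and further projections chosen after $B$.

Here we remove both assumptions in high dimensions, keeping $k$ and $g$ fixed.

* For elliptical covariates with concentrated radius, a $C^2$ link, and growth and moment bounds, every choice of projective directions lies exactly in $\mathcal M(B)$.
* Without symmetry, suppose that the indices are close to being normal and independent of the remaining projections. Under smoothness and tail conditions, the angle with $\mathcal M(B)$ is at most a constant times the departure from the linearity condition of Li (1991). In particular, the linearity condition gives exact containment.
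* Under the same smoothness and tail conditions, and a variance bound for quadratic forms, the average angle over all $B$ is $O(d^{-1/2})$. For independent covariates there is a bound for every $B$. An example with an explicit limiting constant shows that the rate cannot be improved.

## 2. Projective Directions and the Index Space

Projective directions are equivariant under affine changes of $X$. We therefore take $EX=0$ and $\operatorname{Cov}(X)=I$, so that elliptical symmetry becomes spherical symmetry. We let $B=(\beta_1,\dots,\beta_k)$ have orthonormal columns, with $k<d$. Write $Z=B^TX$, $M=\mathcal M(B)$ and $P^\perp=I-BB^T$. The projection on a subspace $S$ is $P_S$, and $S+u$ is the span of $S$ and $u$. Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$.

Up to an additive constant, the error in predicting $Y$ from $P_SX$ is

$$L(S)=E\big[\{g(Z)-E(g(Z)\,|\,P_SX)\}^2\big].$$

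For a matrix $A$ we write $L(A)=L(\mathcal M(A))$.

**Definition 1.** *A projective chain is a sequence $\{0\}=S_0\subset S_1\subset\dots\subset S_k$ in which $S_r$ minimizes $L$ among the $r$-dimensional subspaces containing $S_{r-1}$. We set*

$$\rho(B)=\sup\|P^\perp P_{S_k}\|,$$

*where the supremum is over all projective chains.*

Any $\vartheta_r$ with $S_r=S_{r-1}+\vartheta_r$ is an $r$th joint projective direction. Thus $\rho(B)$ bounds the sine of the angle between $M$ and each of $\vartheta_1,\dots,\vartheta_k$, however ties are broken. Chains exist in all the settings of the theorems below.

**Remark 2.1.** Let $X$ be spherical and $S_{r-1}\subset M$. Orthogonal maps that fix $M$ pointwise preserve $L$. If $k\le d-2$, the only lines invariant under all these maps lie in $M$, so a unique $S_r$ lies in $M$. This proves Theorem 1 of Akritas (2016a) for $k\le d-2$.

The argument given there for non-normal $X$ compares the criteria conditionally on radial variables. That comparison does not carry over to $L$. For example, let $X$ be uniform on the sphere of radius $\sqrt d$ and let $g(z)=|z|^2$. For a unit vector $b$ with $c=|B^Tb|^2$,

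$$E(g(Z)\,|\,b^TX=t)=\frac{d(k-c)}{d-1}+\frac{dc-k}{d-1}\,t^2 .$$

If $k>d/2$, every first projective direction is therefore orthogonal to $M$. For $k=d-1\ge2$ it is also unique and leaves nothing to explain, so this case has to be excluded from that theorem.

We always assume the following about the link.

**(G)** The function $g$ is Borel, has polynomial growth, and is not almost everywhere equal to a function of fewer than $k$ linear forms.

We call $g$ *smooth* if it has derivatives of all orders, each of polynomial growth. A *marginal* of $X$ will mean $Q^TX$, where $Q$ has $\min(d,2k)$ orthonormal columns. The conditions on $X$ are these.

**(C1)** $E\exp(|w^TX|/K)\le2$ for every unit vector $w$.

**(C2)** Every marginal has a density $p$ with $\int|p(y+h)-p(y)|\,dy\le K|h|$ for all $h$.

**(C3)** Every marginal has a positive $C^\infty$ density $p$ with $|\partial^\alpha\log p(y)|\le K_j(1+|y|)^{K_j}$ whenever $|\alpha|=j\ge1$.

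Conditions (C1) and (C3) imply (C2) with a larger $K$. All constants below may depend on $k$, $g$, $K$ and the $K_j$. They do not otherwise depend on $d$, $B$ or the law of $X$.

Two quantities describe the position of $B$ relative to that law. Let $\psi$ be the characteristic function of $X$, and put

$$v(\xi)=\nabla\psi(\xi)+\xi\psi(\xi),\qquad \delta(B)=\max_{j\le k}\ \sup_{\xi\in\mathbb R^d}\frac{|\beta_j^Tv(\xi)|}{(1+|\xi|)^2}.$$

Then $\delta(B)=0$ exactly when $Z$ is standard normal and independent of $P^\perp X$. Next, for functions $\phi$ on $\mathbb R^k$, put

$$\|\phi\|_N=\max_{|\alpha|\le k+3}\sup_z\frac{|\partial^\alpha\phi(z)|}{(1+|z|)^N},\qquad \lambda_N(B)=\sup_{\|\phi\|_N\le1}\big|E[\phi(Z)P^\perp X]\big|.$$

Then $\lambda_N(B)=0$ exactly when the linearity condition $E(X|Z)=BZ$ holds.

**Theorem 1.** *Assume (1) and (G).*

*(a) Let $g\in C^2$, with derivatives of order at most two that are $O((1+|z|)^q)$, where $q\ge0$. For every $K$ there is $\epsilon_0>0$ with the following property. If $X$ is spherical, $E|X_1|^{2q+5}\le K$, and*

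$$d^{-1}+E\big|\,|X|^2/d-1\big|\le\epsilon_0, \tag{2}$$

*then $\rho(B)=0$ for every $B$.*

*(b) Assume (C1) and (C2). For every $\epsilon>0$ there is $\delta_0>0$ such that $\delta(B)\le\delta_0$ implies $\rho(B)\le\epsilon$.*

*(c) Assume (C1) and (C3), and let $g$ be smooth. There are $N$, $C$ and $\delta_0>0$ such that $\delta(B)\le\delta_0$ implies*

$$\rho(B)\le C\lambda_N(B).$$

For normal $X$ we have $\delta\equiv0$, so part (b) gives $\rho\equiv0$ in every dimension. In part (c), $\delta(B)$ has only to fall below a fixed threshold, and it does not enter the bound.

To express these bounds in terms of the dimension, let

$$\kappa=\sup_{|A|=1}\operatorname{Var}(X^TAX),\qquad \eta=\sqrt{(1+\kappa)/d}.$$

Boundedness of $\kappa$ is the second-order correlation condition of Bobkov et al. (2020). The symbols $P_B$ and $E_B$ refer to a uniformly distributed $B$. When applied to $\rho$, they may be read as outer probability and expectation.

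**Theorem 2.** *Assume (1), (G) and (C1).*

*(a) Under (C2), for every $\epsilon>0$ there is $c>0$ such that $\eta\le c$ implies $P_B\{\rho(B)>\epsilon\}\le2ke^{-cd}$.*

*In the remaining parts, assume (C3) and let $g$ be smooth.*

*(b) $E_B\,\rho(B)\le C\sqrt{(1+\kappa)/d}$.*

*(c) If $X$ has independent coordinates, then for every $B$, with rows $b_1^T,\dots,b_d^T$,*

$$\rho(B)\le C\Big(\sum_{i=1}^d|b_i|^4\Big)^{1/2}.$$

*(d) Let $k=2$ and $g(z)=2z_1+z_2^2-1$. Let the coordinates of $X$ be i.i.d., with a fixed law for which (C1) and (C3) hold uniformly in $d$. For any choice of a first projective direction $\vartheta_1$ of unit length,*

$$\sqrt d\,|P^\perp\vartheta_1|\to\frac{\sqrt3}{2}\,|EX_1^3|\qquad\text{in }P_B\text{-probability as }d\to\infty.$$

**Remark 2.2.** The following examples are checked at the end of Section 4.

1. All standardized log-concave laws, including uniform laws on convex bodies, satisfy (C1) and (C2). For these laws $\kappa$ is bounded by a universal constant (Letwin, 2026, Theorem 1.2). Theorem 2(a) thus applies to all of them for large $d$.
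2. Condition (C3) holds if $X=X'+\sigma G$, where $G$ is standard normal and independent of $X'$, and $\sigma>0$ is fixed. It also holds if $X$ has a log-density whose directional derivatives of each order $j\ge2$ are bounded, uniformly in $d$.
3. The constant $\kappa$ is bounded for independent coordinates satisfying (C1), and is at most $4C_P$ under a Poincaré inequality with constant $C_P$. A standardized sum of independent exponential and normal variables gives a nonzero limit in Theorem 2(d).
4. Let the coordinates be i.i.d., assume (C1) and (C3), and let $g$ be smooth. If the indices are normalized sums over disjoint, sufficiently large groups of coordinates, then $\rho(B)=0$. Exact containment is therefore not confined to elliptical laws.

If $X$ has a positive density, (G) implies that $M$ is the central mean subspace. The theorems have the following consequence for PPMI modeling.

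**Corollary 2.1.** *Assume the setting of Theorem 1(a), or that of Theorem 1(c) together with the linearity condition. If $\epsilon_0$, respectively $\delta_0$, is small enough, then along every projective chain $L$ decreases strictly at each step and $S_k=M$. Hence $(Y,X)$ follows a PPMI model of order exactly $k$. In the setting of Theorem 2(b), every chain satisfies $L(S_k)\le C\rho(B)^2=O_{P_B}(\eta^2)$.*

## 3. Proof of Theorem 1

A projective chain and $M$ together span at most $2k$ dimensions. This allows us to pass to a limit in a fixed dimension, where the directions lie in the index space. A second-order expansion transverse to $M$ then gives parts (a) and (c).

### 3.1. The limiting problem

**Lemma 1.** *Let $P_n\to P$ in total variation on a fixed Euclidean space, where $P$ has a density. Let $f_n\to f$ locally in $L^1$ of Lebesgue measure, with $|f_n|,|f|\le C(1+|y|)^a$. Suppose that the absolute moments of order $2a+1$ of the $P_n$ are bounded. If the subspaces $S_n$ converge to $S$, then*

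$$E_n\big[E_n(f_n|P_{S_n}y)^2\big]\to E\big[E(f|P_Sy)^2\big].$$

*Proof.* Choose orthogonal $O_n\to I$ with $O_nS=S_n$, and change variables by $O_n$. Rotations act continuously on $L^1$, so the hypotheses are preserved and we may assume $S_n=S$.

Truncating $f_n$ at $\pm R$ changes it in $L^2(P_n)$ by an amount that tends to zero as $R\to\infty$, uniformly in $n$. The same holds for $f$. Conditional expectation is a contraction, so we may assume $|f_n|,|f|\le R$. Then

$$E_n\big[E_n(f_n|P_Sy)^2\big]=\sup_{|h|\le R}E_n\big[2f_n(y)h(P_Sy)-h(P_Sy)^2\big],$$

and the expectations on the right converge uniformly in $h$. $\square$

Let $L_0$ be the criterion on subspaces of $\mathbb R^k$ when $Z$ is standard normal, and put

$$\gamma=\inf_{S\subsetneq\mathbb R^k}\ \sup_{u}\ \{L_0(S)-L_0(S+u)\}.$$

The next lemma is a strict form of the independence argument of Akritas (2016a).

**Lemma 2.** *We have $\gamma>0$. Let $Z$ be standard normal, and let $W\in\mathbb R^l$ be independent of $Z$ and have a density. Then every projective chain for the covariates $(Z,W)$ lies in $\mathbb R^k\times\{0\}$ and satisfies $L_0(S_{r-1})-L_0(S_r)\ge\gamma$.*

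*Proof.* Let $S$ be a proper subspace. By (G), the residual $e=g(Z)-E(g(Z)|P_SZ)$ is nonzero. By uniqueness of Fourier transforms, $E[e\exp(iu^TZ)]\ne0$ for some $u$. Then $u\notin S$ and $L_0(S+u)<L_0(S)$. By Lemma 1, this gain is bounded away from zero in a neighborhood of $S$. Compactness of the Grassmannians gives $\gamma>0$.

Suppose now that $S=S_{r-1}\subset\mathbb R^k$, and write $S_r=S+(u,w)$ with $u\perp S$. Optimality gives $L(S_r)\le L_0(S)-\gamma$. In particular $u\ne0$, and we take $|u|=1$. Put $Z'=P_SZ$ and $T=u^TZ$. By independence, $m(Z',T)=E(g(Z)|Z',T)$ also equals $E(g(Z)|Z',T,W)$. Therefore

$$L(S_r)=L_0(S+u)+E\big[\{m(Z',T)-h(Z',T+w^TW)\}^2\big],$$

where $h$ is the regression function for $S_r$. Optimality forces the last term to vanish.

If $w\neq0$, then $w^TW$ has a density. By Fubini's theorem, for almost every $z'$ the set

$$A=\{a:\ m(z',\cdot)=h(z',\cdot+a)\text{ a.e.}\}$$

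has positive Lebesgue measure. Every element of $A-A$ is a period of $m(z',\cdot)$, and $A-A$ contains an interval by Steinhaus' theorem. Hence $m(z',\cdot)$ is almost everywhere constant. This gives $L(S_r)=L_0(S)$, a contradiction. Thus $w=0$, and the lemma follows by induction. $\square$

### 3.2. Elliptical covariates

Let $X$ be spherical and $S_{r-1}\subset M$. Every candidate for $S_r$ has the form

$$S_{r-1}+(Bo_r\cos\theta+w\sin\theta),\qquad 0\le\theta\le\pi/2 .$$

Here $w\in M^\perp$ is a unit vector, $O=(o_1,\dots,o_k)$ is orthogonal, and $Bo_1,\dots,Bo_{r-1}$ span $S_{r-1}$. By spherical symmetry, the value of $L$ at this candidate is $Eg(Z)^2-V(O,\theta)$, where

$$V(O,\theta)=E\big[E(f_{O,\theta}(y)\,|\,y_1,\dots,y_r)^2\big],$$

$$f_{O,\theta}(y)=g\Big(\sum_{j\le k,\,j\ne r}y_jo_j+(y_r\cos\theta-y_{k+1}\sin\theta)o_r\Big),$$

and $y$ is distributed as $(X_1,\dots,X_{k+1})$. The function $V$ is continuous, so a minimizer exists. It is also even in $\theta$. Writing $\Pi$ for the conditional expectation above and dots for $\theta$-derivatives,

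$$\ddot V=2E[(\Pi\dot f)^2]+2E[\Pi f\cdot\Pi\ddot f]. \tag{3}$$

The functions $f,\dot f,\ddot f$ are continuous in $(O,\theta,y)$ and bounded by $C(1+|y|)^{q+2}$.

Let $V_0$ be the function $V$ for normal $y$, and let $\Gamma(O)=L_0(o_1,\dots,o_{r-1})-L_0(o_1,\dots,o_r)$. Expand $\Pi f_{O,0}$ in Hermite polynomials in $y_r$. Mehler's formula gives $V_0(O,\theta)=\sum_{j\ge0}c_j\cos^{2j}\theta$, where $c_j\ge0$ and $\sum_{j\ge1}c_j=\Gamma(O)$. Hence

$$V_0(O,\theta)\le V_0(O,0)-\Gamma(O)\sin^2\theta. \tag{4}$$

Suppose that part (a) fails. Then there is a sequence of laws for which the left side of (2) tends to zero, each with a chain that leaves $M$. We may assume that this first happens at the same step $r$, with parameters $O_n$ and $\theta_n>0$.

The vector $y$ is the product of $|X|/\sqrt d$ and the first $k+1$ coordinates of an independent uniform point on the sphere of radius $\sqrt d$. The first factor tends to one in probability. The second tends to the normal law in total variation, by Scheffé's theorem. Dilations act continuously on $L^1$, so $y$ also tends to the normal law in total variation. Lemma 1, polarization in (3), and compactness show that $V_n\to V_0$ and $\ddot V_n\to\ddot V_0$ uniformly in $(O,\theta)$.

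Compare the chosen candidate with the best one inside $M$. Uniform convergence and (4) give $\Gamma(O_n)\ge\gamma-o(1)$. Since the derivative of $V_n-V_0$ vanishes at $\theta=0$,

$$V_n(O_n,\theta_n)-V_n(O_n,0)\le-(\gamma-o(1))\sin^2\theta_n+o(1)\,\theta_n^2 .$$

This is negative for large $n$, which contradicts optimality and proves (a).

### 3.3. Covariates without symmetry

By the Kolmogorov–Riesz theorem, the marginal densities allowed by (C1) and (C2) form a relatively compact subset of $L^1$. Weak convergence of marginals thus implies convergence in total variation. With Lemma 1, this shows that $L$ is continuous on each Grassmannian, so chains exist.

For the rest of Section 3, consider a sequence of laws and matrices $B_n$, in dimensions $d_n$, that satisfy (C1) and (C2) with common constants and have $\delta(B_n)\to0$. The index $n$ is suppressed on $X$ and $Z$. Passing to a subsequence, we take $l=\min(k,d_n-k)$ to be constant.

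**Lemma 3.** *Let $D_n$ have $l$ orthonormal columns, with $B_n^TD_n=0$, and put $W=D_n^TX$. Along a subsequence, the law of $(Z,W)$ converges in total variation to $\mathcal N_k(0,I)\otimes\nu$. The law $\nu$ has a density, mean zero and identity covariance.*

*Proof.* Compactness gives a limit with a density, and (C1) gives convergence of moments. The characteristic function $\chi_n(s,t)=\psi_n(B_ns+D_nt)$ satisfies

$$\nabla_s\chi_n+s\chi_n=B_n^Tv_n(B_ns+D_nt)\to0$$

locally uniformly. Integrating along the segment from $0$ to $s$ gives $e^{|s|^2/2}\chi_n(s,t)-\chi_n(0,t)\to0$. This identifies the limit. $\square$

Take a projective chain $(S_{r,n})$ for each $n$, and choose $D_n$ so that $S_{k,n}\subset\mathcal M(B_n,D_n)$. Identify this space with $\mathbb R^{k+l}$. Along a subsequence, Lemma 3 applies and $S_{r,n}\to S_r$ for each $r$. For $b\in\mathbb R^{k+l}\setminus S_{r-1}$ and large $n$, optimality gives

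$$L_n(S_{r,n})\le L_n(S_{r-1,n}+b).$$

By Lemma 1, $(S_r)$ is therefore a projective chain for the limit law. Lemma 2 yields

$$\|P^\perp P_{S_{k,n}}\|\to0,\qquad L_0(S_{r-1})-L_0(S_r)\ge\gamma\quad(r\le k). \tag{5}$$

If part (b) were false, there would be a sequence with no subsequence satisfying (5). This proves (b).

### 3.4. The transverse expansion

Assume now that (C3) holds with common constants and that $g$ is smooth.

**Lemma 4.** *Let $(Z,W)$ have a density $p$ on $\mathbb R^{k+l}$ obeying the bounds in (C1) and (C3). Let $U$ be a $k\times r$ matrix with orthonormal columns. For $r\times l$ matrices $\Theta$ with $|\Theta|\le1$, put*

$$m_\Theta(t)=E(g(Z)\,|\,U^TZ+\Theta W=t),\qquad \ell(\Theta)=E\big[\{g(Z)-m_\Theta(U^TZ+\Theta W)\}^2\big].$$

*Each derivative of $m_\Theta(t)$ in $(t,\Theta)$ is bounded by $C(1+|t|)^C$, and each derivative of $\ell$ is bounded by $C$. Here $C$ may depend on the order of the derivative, but not on $p$ or $U$.*

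*Proof.* We first show that

$$\exp\{-C(1+|y|)^C\}\le p(y)\le Ce^{-|y|/C}. \tag{6}$$

By Chebyshev's inequality, $p\ge1/C$ at some point of a fixed ball. Integrating the bound on $\nabla\log p$ from that point gives the lower bound. The same gradient bound shows that $p\ge p(y)/C$ on the ball of radius $(2+|y|)^{-C}$ about $y$. By (C1) this ball has probability at most $Ce^{-|y|/C}$, which gives the upper bound.

Complete $U$ to an orthogonal matrix $(U,U')$. Set $z=U(t-\Theta w)+U's$ and $y=(z,w)$. This change of variables preserves volume, and $|y|$ is comparable to $|(t,s,w)|$. Thus

$$m_\Theta(t)=\frac1{\bar p_\Theta(t)}\int g(z)p(y)\,ds\,dw,\qquad \bar p_\Theta(t)=\int p(y)\,ds\,dw .$$

Each derivative of either integrand in $(t,\Theta)$ is bounded by $C(1+|y|)^jp(y)$ for some $j$. By (6) we may differentiate under the integrals. Also by (6), $\bar p_\Theta(t)\ge\exp\{-C(1+|t|)^C\}$ and, for every $R>0$,

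$$\int(1+|y|)^jp(y)\,ds\,dw\le(1+R)^j\,\bar p_\Theta(t)+Ce^{-R/C}.$$

Take $R=C'(1+|t|)^{C'}$ with $C'$ large. The right side is then at most a polynomial in $|t|$ times $\bar p_\Theta(t)$. The quotient rule gives the bounds on $m_\Theta$. Those on $\ell$ follow by differentiating under the expectation and using (C1). $\square$

Let $U_n\to U$ be $k\times r$ matrices with orthonormal columns, and define

$$m_n(t)=E(g(Z)\,|\,U_n^TZ=t),\qquad \phi_n(z)=\{g(z)-m_n(U_n^Tz)\}\,\nabla m_n(U_n^Tz).$$

Let $m$ and $\phi$ be the corresponding functions for $U$ and standard normal $Z$. Put $J=E[\nabla m(T)\nabla m(T)^T]$, where $T\sim\mathcal N_r(0,I)$. By Lemma 4 we can fix an integer $N\ge1$, not depending on the sequence, such that $\|\phi_n\|_{N-1}\le C$ componentwise. This is the $N$ of the theorem.

**Lemma 5.** *We have $\|\phi_n-\phi\|_N\to0$. If $H_n$ are $d_n\times r$ matrices with $B_n^TH_n=0$ and $|H_n|\to0$, then*

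$$L_n(B_nU_n+H_n)=L_n(B_nU_n)-2E[\phi_n(Z)^TH_n^TX]+\operatorname{tr}(H_nJH_n^T)+o(|H_n|^2). \tag{7}$$

*Proof.* It suffices to argue along subsequences. By Lemma 4 and the Arzelà–Ascoli theorem, we may assume that $m_n$ converges locally uniformly, with all derivatives, to some $\tilde m$. By Lemma 3,

$$E[\{g(Z)-\tilde m(U^TZ)\}h(U^TZ)]=0$$

for normal $Z$ and every bounded continuous $h$. Hence $\tilde m=m$. Together with the bound on $\|\phi_n\|_{N-1}$, this gives $\|\phi_n-\phi\|_N\to0$.

Write $H_n=D_n\Theta_n^T$, with $D_n$ as in Lemma 3. The left side of (7) is then $\ell_n(\Theta_n)$, in the notation of Lemma 4. The limit law in Lemma 3 inherits (C1), and it inherits (C3) by (6) and the Arzelà–Ascoli theorem. Let $\ell$ and $m_\Theta$ refer to this limit and to $U$. Lemma 1 gives $\ell_n\to\ell$ pointwise. The third derivatives are uniformly bounded, so the Hessians at zero converge.

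The differential of $\ell_n$ at zero is $\Theta\mapsto-2E[\phi_n(Z)^T\Theta W]$. Indeed, the term that comes from varying the regression function is a function of $U_n^TZ$, and so is orthogonal to the residual.

It remains to find the quadratic term of $\ell$. Under the limit law, $W$ is independent of $Z$. With $T=U^TZ$, it follows that

$$\ell(\Theta)-\ell(0)=\min_hE\big[\{h(T+\Theta W)-m(T)\}^2\big],$$

and the minimum is attained at $m_\Theta$. The choice $h=m$ gives the upper bound $\operatorname{tr}(\Theta^TJ\Theta)+O(|\Theta|^3)$. For the lower bound, Lemma 4 gives the $L^2$ expansion

$$m_\Theta(T+\Theta W)-m(T)=\nabla m(T)^T\Theta W+a_\Theta(T)+O(|\Theta|^2),$$

where $a_\Theta$ is linear in $\Theta$. The first two terms on the right are orthogonal because $EW=0$. Hence

$$\ell(\Theta)-\ell(0)=\operatorname{tr}(\Theta^TJ\Theta)+O(|\Theta|^3).$$

Taylor's theorem for $\ell_n$ now gives (7). $\square$

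Suppose that part (c) fails. Then there is a sequence with $\delta(B_n)\to0$ and chains such that

$$\|P^\perp P_{S_{k,n}}\|>n\,\lambda_N(B_n). \tag{8}$$

Pass to a subsequence satisfying (5). For large $n$, $B_n^T$ is injective on $S_{k,n}$. There are then orthonormal vectors $u_{1,n},\dots,u_{k,n}\in\mathbb R^k$ and vectors $h_{j,n}\perp\mathcal M(B_n)$, with $|h_{j,n}|\to0$, such that

$$S_{r,n}=\operatorname{span}\{B_nu_{j,n}+h_{j,n}:\ j\le r\}.$$

We may assume that each $u_{j,n}$ converges. Fix $r$, take $U_n=(u_{1,n},\dots,u_{r,n})$, and drop $n$ from $h_{j,n}$. The Gaussian Poincaré inequality in the last coordinate, together with (5), gives

$$J_{rr}=E[(\partial_rm(T))^2]\ge E\operatorname{Var}(m(T)\,|\,T_1,\dots,T_{r-1})=L_0(S_{r-1})-L_0(S_r)\ge\gamma .$$

Apply (7) to $(h_1,\dots,h_r)$ and to $(h_1,\dots,h_{r-1},0)$. Both give $r$-dimensional spaces containing $S_{r-1,n}$, and the first is optimal. Subtracting,

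$$0\ge-2E[\phi_{n,r}(Z)h_r^TX]+J_{rr}|h_r|^2+2\sum_{j<r}J_{jr}h_j^Th_r+o\Big(\sum_{j\le r}|h_j|^2\Big).$$

With $\Lambda=\lambda_N(B_n)+\sum_{j<r}|h_j|$, this implies

$$\gamma|h_r|^2\le C\Lambda|h_r|+o(|h_r|^2+\Lambda^2),$$

so $|h_r|=O(\Lambda)$. Induction on $r$ gives $|h_r|=O(\lambda_N(B_n))$ for all $r\le k$. Since $\|P^\perp P_{S_{k,n}}\|\le\sum_r|h_r|$, this contradicts (8). Theorem 1 is proved. $\square$

*Proof of Corollary 2.1.* In the first two settings every chain lies in $M$. By Lemma 1 and the convergence of $Z$ to the normal law, $L$ is uniformly close to $L_0$ on subspaces of $M$ when the threshold is small. Each step then gains at least $\gamma/2$.

For the last assertion, use the predictor $g(B^TP_{S_k}X)$. The mean value theorem and (C1) bound its error by $C\|B^T(I-P_{S_k})\|^2$. This norm equals $\|P^\perp P_{S_k}\|$, because $\dim S_k=\dim M$. $\square$

## 4. Proof of Theorem 2

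For a complex random variable $f\in L^2$, duality gives

$$|E[fX]|^2\le E|f|^2,\qquad |E[f(XX^T-I)]|^2\le\kappa E|f|^2. \tag{9}$$

Taking $A=I/\sqrt d$ in the definition of $\kappa$ gives

$$E\big[(|X|^2/d-1)^2\big]\le\eta^2. \tag{10}$$

### 4.1. Bounds for δ and λ

The supremum defining $\delta(B)$ runs over all of $\mathbb R^d$, including points that depend on $B$. We control it by Gaussian perturbation and a change of measure. This device comes from PAC-Bayesian analysis; see Catoni and Giulini (2017).

**Lemma 6.** *For every $\delta_0>0$ there is $c>0$ such that $\eta\le c$ implies $P_B\{\delta(B)>\delta_0\}\le2ke^{-cd}$.*

*Proof.* Fix $t\ge1$, put $s=t/d$, and let $\zeta$ have law $\pi_\xi=\mathcal N_d(\xi,sI)$. We have $v(\xi)=E[(iX+\xi)e^{i\xi^TX}]$, so $|v(\xi)|\le1+|\xi|$. The Jacobian of $v$ is

$$-E[(XX^T-I)e^{i\xi^TX}]+i\xi E[X^Te^{i\xi^TX}],$$

whose Hilbert–Schmidt norm is at most $\sqrt\kappa+|\xi|$ by (9). The Gaussian Poincaré inequality gives

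$$E|v(\zeta)-Ev(\zeta)|^2\le2s(\kappa+|\xi|^2+t)\le2t^2\eta^2(1+|\xi|)^2 .$$

Moreover,

$$Ev(\zeta)=E\big[(iX+\xi+isX)\,e^{i\xi^TX-s|X|^2/2}\big].$$

By (10), $e^{-s|X|^2/2}$ is within $t\eta/2$ of $e^{-t/2}$ in $L^2$. Using (9) and $s\le t\eta$, we get $|Ev(\zeta)-e^{-t/2}v(\xi)|\le\frac32t\eta(1+|\xi|)$. With $\omega=3te^{t/2}\eta$, it follows that

$$\big(E|e^{t/2}v(\zeta)-v(\xi)|^2\big)^{1/2}\le\omega(1+|\xi|). \tag{11}$$

Let $\beta$ be uniform on the unit sphere. For a real unit vector $a$, the even moments of $\sqrt d\,\beta^Ta$ are at most the normal ones. Hence $E\exp(d|\beta^Ta|^2/4)\le\sqrt2$. By convexity the same holds for complex unit vectors. Put $\hat v=v/|v|$, with $\hat v=0$ where $v=0$. By Fubini's theorem and Markov's inequality, outside a set of $\beta$ of probability at most $\sqrt2e^{-d/t}$,

$$\log\int\exp\big(d|\beta^T\hat v|^2/4\big)\,d\pi_0\le d/t .$$

Fix such a $\beta$. The relative entropy of $\pi_\xi$ with respect to $\pi_0$ is $d|\xi|^2/(2t)$. The Gibbs variational inequality therefore gives, for all $\xi$ simultaneously,

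$$\int|\beta^T\hat v|^2\,d\pi_\xi\le\frac4d\Big(\frac{d|\xi|^2}{2t}+\frac dt\Big)\le\frac{4(1+|\xi|)^2}{t}.$$

By (11) and the Cauchy–Schwarz inequality,

$$|\beta^Tv(\xi)|\le\omega(1+|\xi|)+E\big[|\beta^T\hat v(\zeta)|\;|e^{t/2}v(\zeta)|\big]\le(1+|\xi|)^2\Big(\omega+\frac{2(1+\omega)}{\sqrt t}\Big).$$

Choose $t$ large. Then choose $c\le1/t$ so small that the last factor is at most $\delta_0$ whenever $\eta\le c$. A union bound over the columns of $B$ completes the proof. $\square$

The next proof combines the bound on quadratic forms with concentration in the projecting direction, in the spirit of Bobkov et al. (2020).

**Lemma 7.** *Under (C1), $E_B\lambda_N(B)\le C\eta$, where $C$ depends only on $k$, $K$ and $N$.*

*Proof.* Let $\phi$ be a complex $C^2$ function whose derivatives of order at most two are bounded by $A(1+|z|)^j$. Define

$$F_\phi(B)=E[\phi(B^TX)X]-B\,E[\nabla\phi(B^TX)], \tag{12}$$

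so that $P^\perp F_\phi(B)=E[\phi(Z)P^\perp X]$. We claim that

$$E_B|F_\phi(B)|\le C_jA\eta. \tag{13}$$

The Jacobian of $F_\phi$ with respect to $\beta_i$ is

$$E[\partial_i\phi(Z)(XX^T-I)]-B\,E[\nabla\partial_i\phi(Z)X^T].$$

By (9) and (C1), its Hilbert–Schmidt norm is at most $C_jA\sqrt{1+\kappa}$. The law of $B$ satisfies the Poincaré inequality $\operatorname{Var}_Bf\le Cd^{-1}E_B|\nabla f|^2$, which it inherits from Haar measure on $SO(d)$ (Meckes, 2019, Chapter 5). Hence $E_B|F_\phi-E_BF_\phi|^2\le C_jA^2\eta^2$.

To bound the mean, let $x=se$ with $|e|=1$ and $s>0$, and put $\upsilon=B^Te$. Invariance under the orthogonal maps fixing $e$ gives

$$E_B[\phi(B^Tx)x-B\nabla\phi(B^Tx)]=a(s)x,\qquad a(s)=E_B\phi(s\upsilon)-s^{-1}E_B[\upsilon^T\nabla\phi(s\upsilon)].$$

For $x=0$ the left side is zero. Since $E_B\upsilon=0$, we may subtract $\nabla\phi(0)$ inside the last expectation. Every moment of $\sqrt d\,|\upsilon|$ is bounded uniformly in $d$. With $a_0=E_B\phi(\sqrt d\,\upsilon)$ and $R=|X|/\sqrt d$, the mean value theorem therefore gives

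$$|a(|X|)-a_0|\le C_jA\,(|R-1|+d^{-1})(1+R)^j .$$

For a unit vector $w$ we have $w^TE_BF_\phi=E[(a(|X|)-a_0)w^TX]$. By (10), $|R-1|+d^{-1}$ has $L^2$ norm at most $2\eta$. By (C1), $(1+R)^jw^TX$ is bounded in $L^2$. The Cauchy–Schwarz inequality gives $|E_BF_\phi|\le C_jA\eta$, and (13) follows.

Now let $\|\phi\|_N\le1$, and put $\phi_\xi(z)=(1+|z|^2)^{N+k}e^{i\xi^Tz}$ for $\xi\in\mathbb R^k$. The derivatives of $\phi(z)(1+|z|^2)^{-N-k}$ up to order $k+3$ are bounded in $L^1$. Fourier inversion gives $\phi=\int c(\xi)\phi_\xi\,d\xi$, with $|c(\xi)|\le C(1+|\xi|)^{-k-3}$. Consequently,

$$\lambda_N(B)\le C\int_{\mathbb R^k}(1+|\xi|)^{-k-3}\,|F_{\phi_\xi}(B)|\,d\xi .$$

Take expectations and apply (13) with $A=C(1+|\xi|)^2$. $\square$

### 4.2. Completion of the proof

Part (a) follows from Theorem 1(b) and Lemma 6.

For part (b), Theorem 1(c) gives

$$E_B\rho(B)\le CE_B\lambda_N(B)+P_B\{\delta(B)>\delta_0\}.$$

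If $\eta\le c$, Lemmas 6 and 7 bound the right side by $C\eta+2ke^{-cd}$. This is $O(\eta)$ because $\eta\ge d^{-1/2}$. If $\eta>c$, use $\rho\le1$.

For part (c), put $\tau=(\sum_i|b_i|^4)^{1/2}$, and let $\psi_i$ be the characteristic function of $X_i$. Independence and Taylor's theorem give

$$|v_i(\xi)|\le|\psi_i'(\xi_i)+\xi_i\psi_i(\xi_i)|\le C\xi_i^2 .$$

Hence

$$\delta(B)\le C\max_i|b_i|\le C\sqrt\tau . \tag{14}$$

Next let $\|\phi\|_N\le1$, and write $Z=Z^{(i)}+b_iX_i$, where $Z^{(i)}$ is independent of $X_i$. Both $E[\phi(Z)X_i]$ and $b_i^TE\nabla\phi(Z)$ equal $b_i^TE\nabla\phi(Z^{(i)})+O(|b_i|^2)$. The $i$th coordinate of (12) is therefore $O(|b_i|^2)$, and $\lambda_N(B)\le C\tau$. For small $\tau$, apply Theorem 1(c). Otherwise, use $\rho\le1$.

For part (d), first take any deterministic sequence with $\delta(B_n)+\lambda_N(B_n)\to0$. When $Z$ is normal, a unit vector $u\in\mathbb R^2$ explains the variance $4u_1^2+2u_2^4$. This is maximal only at $u=\pm(1,0)^T$. By Section 3.3, a first projective direction is thus proportional to $B_nu_n+h_n$, where the unit vectors $u_n$ tend to $(1,0)^T$, $h_n\perp\mathcal M(B_n)$ and $|h_n|\to0$. In Lemma 5 we then have

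$$m(t)=2t,\qquad J=4,\qquad\phi(z)=2(z_2^2-1).$$

Put $a_n=E[\phi_n(Z)P^\perp X]$, so that $|a_n|=O(\lambda_N(B_n))$. Comparing $h_n$ with the competitor $a_n/4$ in (7) gives

$$4|h_n-a_n/4|^2\le o(|h_n|^2+|a_n|^2).$$

Thus $h_n=a_n/4+o(|a_n|)$. Independence gives $E[Z_2^2X]=(EX_1^3)\,x_B$, where $x_B=(B_{i2}^2)_{i\le d}$. Since $\|\phi_n-\phi\|_N\to0$,

$$h_n=\tfrac12(EX_1^3)\,P^\perp x_{B_n}+o(\lambda_N(B_n)). \tag{15}$$

Relation (15) holds along every such sequence. Its remainder is therefore at most $\epsilon\lambda_N(B)$ whenever $\delta(B)+\lambda_N(B)$ is below a threshold depending on $\epsilon$. For uniform $B$, Lemmas 6 and 7 show that the remainder is $o_{P_B}(d^{-1/2})$.

Representing $\beta_2$ as a normalized Gaussian vector gives $d|x_B|^2\to3$ in probability. Invariance under sign changes of the rows of $B$ gives

$$E_B|B^Tx_B|^2=\sum_{i,j}E_B[B_{ij}^2B_{i2}^4]=O(d^{-2}).$$

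Hence $\sqrt d\,|P^\perp x_B|\to\sqrt3$ in probability. Since $|P^\perp\vartheta_1|=|h|/\sqrt{1+|h|^2}$, part (d) follows. $\square$

### 4.3. The examples in Remark 2.2

Marginals of a standardized log-concave law are standardized and log-concave. Their densities are bounded by $Ce^{-|y|/C}$, with $C$ depending only on $k$, and are unimodal on lines. This gives (C1) and (C2).

For (C3), it suffices to bound each ratio $\partial^\alpha p/p$ by a polynomial. We use the fact that $\xi\ge0$ and $Ee^\xi\le A$ imply $E\xi^j\le C_j(1+\log A)^j$.

If $X=X'+\sigma G$, Chebyshev's inequality gives $p(y)\ge ce^{-C|y|^2}$. The ratio $\partial^\alpha p(y)/p(y)$ is the conditional mean, given $Q^TX=y$, of a polynomial in $Q^TG$. The conditional mean of $\exp(|Q^TG|^2/2)$ is a constant divided by $p(y)$. The required bound follows.

If $X$ has density $e^{-\Phi}$ with $\|\nabla^2\Phi\|\le a$, then $\log p(y)+a|y|^2/2$ is convex by Hölder's inequality. Jensen's inequality on unit balls gives $p\le C$. Midpoint convexity, at a point of a fixed ball where $p\ge c$, then gives $p(y)\ge c'e^{-C|y|^2}$. By Taylor's theorem,

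$$E\big[\exp\{-h^TQ^T\nabla\Phi(X)\}\,\big|\,Q^TX=y\big]\le e^{a|h|^2/2}\,p(y+h)/p(y).$$

Thus the conditional moments of $Q^T\nabla\Phi(X)$ grow polynomially in $y$. The ratio $\partial^\alpha p/p$ is the conditional mean of a polynomial in this vector with bounded coefficients, so (C3) holds.

The bounds on $\kappa$ in item 3 follow by expanding the variance, or by applying the Poincaré inequality to $x^TAx$. In item 4, exchangeability within groups gives the linearity condition, and (14) makes $\delta(B)$ small. Theorem 1(c) then gives $\rho(B)=0$.

## 5. Methodological Implications and Open Problems

Semiparametric least squares with one index estimates the first projective direction whether or not a single-index model holds (Akritas, 2016b). Theorem 1 relates this target to the index space of a larger model. Part (c) plays the role that the bias bound of Duan and Li (1991) plays for linear least squares: both control an angle by a departure from linearity. Joint minimization of $L$ over $k$-dimensional subspaces attains the value zero at $M$, but does not order the directions. Theorem 2(d) shows that ordering them can cost an angle of order $d^{-1/2}$, even for independent covariates and a quadratic link.

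Several questions remain. The thresholds in Theorem 1 come from compactness, and explicit values would be needed to let $k$ or the complexity of $g$ grow with $d$. Under (C2) alone we prove convergence without a rate, and we do not know whether the rate $d^{-1/2}$ holds for all log-concave covariates. Finally, our results concern population quantities. The sampling behavior of the joint projective directions when $d$ grows with the sample size is not addressed here.
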